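# Maximum Likelihood Active Subspaces for Jump-Discontinuous Functions: Minimal Surface Area and Axis Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The active subspace of an expensive simulator is often computed from a Gaussian process whose lengthscales are fitted by maximum likelihood. We determine what this procedure estimates when the simulator has jumps. We consider Matérn interpolation of any smoothness on a uniform random design in three or more dimensions. When the jumps involve all inputs, the fitted metric converges to the one that minimizes the surface area of the jump set, weighted by squared jump size, among volume-preserving changes of variables. This gives the exact limit of the active subspace matrix. With one lengthscale per input, its off-diagonal entries are shrunk by a universal factor. The estimated direction of a generic oblique step is therefore inconsistent, and is pulled toward the nearest coordinate axis. With a full lengthscale matrix the shrinkage disappears. For Matérn smoothness above one, the same procedure then recovers the $d$-dimensional subspace of a discontinuous ridge function at rate $N^{-1/d}$, up to logarithms, whatever the ambient dimension.

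## 1 Introduction

Simulators built from discrete decisions have discontinuous outputs. Analysts nevertheless fit smooth surrogates to them and read important directions from the surrogate's average gradient outer product, the active subspace matrix (Constantine, 2015). Wycoff (2024) asked what such an analysis estimates. He replaced the gradient by a local regression slope and obtained in the limit a matrix $\mathbf B$, the second moment of the normals to the jump set weighted by squared jump size. For a step function, $\mathbf B$ points exactly along the step.

That theory describes a fixed, isotropic smoother with unlimited data. A Gaussian process used in practice first learns its own notion of distance from the data. The jumps shape this metric, and the metric in turn shapes the gradients. In this article we analyze the whole procedure, including the likelihood maximization, and make the following contributions:

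1. In Section 4, we identify the limit of the fitted metric. It puts the jump set in *minimal surface area position*, a notion from convex geometry. The fit is not confined to a fixed compact parameter set.
2. We obtain the limit of the resulting active subspace matrix for isotropic, diagonal and full lengthscale matrices. In general it is not proportional to $\mathbf B$.
3. In Section 5.1, we prove that the customary diagonal model is biased toward the coordinate axes, however large the sample.
4. In Section 5.2, we prove that the full model recovers ridge structure at a rate whose exponent does not involve the ambient dimension. For a single direction the rate is $1/N$ up to logarithms.

Section 6 discusses limitations.

## 2 Motivation

### 2.1 Axis-Aligned Eigenvectors

In his study of the *Flee* migration simulator, Wycoff (2024) found that nearly every leading eigenvector loaded on a single input, which he noted is unusual for active subspaces. This may be a property of *Flee*. However, a surrogate with one lengthscale per input also singles out the axes. We would like to know whether that preference fades as data accumulate.

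### 2.2 Counting Cells

The following heuristic suggests that it does not. A kernel with lengthscales $\ell_1,\dots,\ell_P$ effectively divides the domain into $N$ cells with sides proportional to the $\ell_i$. The determinant in the likelihood should depend on the volume of the cells, which is always $1/N$, and not on their shape. The data-fit term should count the cells cut by a jump.

For a step with normal $\mathbf u$, that count is proportional to $(\sum_i\ell_i^2u_i^2)^{1/2}$ when $\prod_i\ell_i$ is fixed. It is smallest at $\ell_i\propto1/|u_i|$. The interpolant oscillates along the step on the scale of the cells, and these oscillations add a multiple of $\operatorname{diag}(\ell_i^{-2})\propto\operatorname{diag}(u_i^2)$ to the active subspace matrix. Our results make this picture exact.

## 3 Background

### 3.1 Surrogate Active Subspaces

Wycoff, Binois and Wild (2021) compute the active subspace of a Gaussian process in closed form. Several methods feed the estimated matrix back into the kernel (Wycoff, Binois and Gramacy, 2022; Radhakrishnan et al., 2024). Breaz et al. (2026) alternate between a likelihood fit with one lengthscale per input and a rotation to the estimated eigenvectors. They report better subspace estimates and leave the theory open. Others fit a projection as a kernel parameter (Tripathy et al., 2016; Seshadri et al., 2019) or give it a prior (Odin et al., 2024).

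### 3.2 Maximum Likelihood for Deterministic Simulators

For a fixed response function, there are asymptotic results on the fitted variance (Karvonen et al., 2020) and smoothness (Karvonen, 2023). Less is known about lengthscales. Karvonen and Oates (2023) show that their estimation can be ill-posed, and Pramanick and Karvonen (2026) prove lower bounds for the univariate Gaussian kernel. We know of no earlier result that identifies the limit of a fitted anisotropic metric for a discontinuous response.

### 3.3 Minimal Surface Area Position

Petty (1961) showed that a convex body has least surface area among its volume-preserving linear images exactly when its unit normals have isotropic second moment. See also Giannopoulos and Papadimitrakis (1999), and Lutwak, Yang and Zhang (2006) for related optimal Sobolev norms. Lemma 1 below is Petty's characterization applied to a weighted jump set. Our contribution is its connection to the likelihood.

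## 4 The Limit of the Fitted Surrogate

All proofs are in the Supplementary Material. Throughout, $P\ge3$ and $\mathcal X=(0,1)^P$. The design $X=\{x_1,\dots,x_N\}$ is i.i.d. uniform on $\mathcal X$, and $y_i=f(x_i)$. The simulator $f$ is a bounded Borel function of bounded variation such that, for some $\gamma>0$,

$$|Df|\big(\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)<\delta\}\big)=O(\delta^\gamma).\tag{1}$$

This includes any Lipschitz function plus finitely many jumps across polyhedra, or across $C^1$ surfaces transversal to the boundary. Let $\mathbf n$ be the unit normal to the jump set, and let $\mathcal J$ be surface measure on that set weighted by the squared jump. Wycoff's matrix is $\mathbf B=\int\mathbf n\mathbf n^\top d\mathcal J$.

The surrogate $s_\Theta$ is the conditional mean of a centered Gaussian process without nugget. Its covariance is $\sigma^2\Phi_\nu(|\Theta^{-1/2}(x-x')|)$, where $\Phi_\nu(t)\propto t^\nu K_\nu(t)$ is the Matérn correlation with fixed smoothness $\nu>0$. We call $\Lambda=\Theta/(\det\Theta)^{1/P}$ the *shape* of $\Theta$, and set

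$$\mathbf C(\Theta)=\int_{\mathcal X}\nabla s_\Theta\nabla s_\Theta^\top dx .$$

A *model* $\mathbb M$ is one of three spaces: the scalar matrices, the diagonal matrices, or all symmetric matrices. We write $[A]_{\mathbb M}$ for the orthogonal projection onto $\mathbb M$. It equals $(\operatorname{tr}A/P)I$, the diagonal part of $A$, or $A$, respectively.

Let $K$ be the kernel matrix. After maximizing over $\sigma^2$, the log likelihood is a constant minus $\frac N2\mathcal L(\Theta)$, where

$$\mathcal L(\Theta)=\log(y^\top K^{-1}y)+N^{-1}\log\det K .$$

**Definition 1.** Fix $\Gamma\ge2$. A positive definite $\Theta\in\mathbb M$ is *admissible* if its condition number is at most $N^\Gamma$. The estimate $\hat\Theta$ is any measurably chosen admissible matrix whose log likelihood is within $1$ of the supremum over admissible matrices. Its shape is $\hat\Lambda$, its surrogate is $\hat s$, and $\hat{\mathbf C}=\mathbf C(\hat\Theta)$.

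The overall scale of $\Theta$ is unrestricted. The bound on the condition number keeps the full model from merging two design points with equal responses. The supremum is finite unless the data lie on a polynomial of degree below $\lceil\nu+P/2\rceil$, which has vanishing probability when $f$ has jumps.

**Definition 2.** For a shape $\Lambda$, let

$$\mathcal A(\Lambda)=\int\sqrt{\mathbf n^\top\Lambda\mathbf n}\;d\mathcal J,\qquad\mathbf B_\Lambda=\int\frac{\mathbf n\mathbf n^\top}{\sqrt{\mathbf n^\top\Lambda\mathbf n}}\;d\mathcal J .$$

Thus $\mathcal A(\Lambda)$ is the weighted area of the jump set after the change of variables $x\mapsto\Lambda^{-1/2}x$.

**Lemma 1.** *If $[\mathbf B]_{\mathbb M}$ is positive definite, then $\mathcal A$ has a unique minimizer $\Lambda_*$ among shapes in $\mathbb M$. It is the only such shape satisfying*

$$[\mathbf B_\Lambda]_{\mathbb M}=P^{-1}\mathcal A(\Lambda)\,\Lambda^{-1}.\tag{2}$$

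In the scalar model, the hypothesis says that $f$ has a jump. In the diagonal model, it says that every input is involved in some jump. In the full model, it says that the normals span $\mathbb R^P$. We write $\mathbf B_*=\mathbf B_{\Lambda_*}$ and state our main result.

**Theorem 1.** *There are constants $c_0>0$ and $\rho\in(-\frac1{P-1},1)$, depending only on $P$ and $\nu$, with the following property. In each of the three models, if $[\mathbf B]_{\mathbb M}$ is positive definite, then in probability*

$$\hat\Lambda\to\Lambda_*,\qquad N^{-1/P}\,\hat{\mathbf C}\to c_0\big(\rho\,\mathbf B_*+(1-\rho)\,[\mathbf B_*]_{\mathbb M}\big).$$

The limiting metric does not depend on $\nu$ or on the continuous part of $f$. The limiting active subspace matrix is a reweighted version of $\mathbf B$, shrunk toward the model in which the lengthscales were fitted. The shrinkage factor is the same for every simulator. Combining the theorem with (2) gives the following.

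**Corollary 1.** *Under the hypothesis of Theorem 1, the matrices $[\hat{\mathbf C}]_{\mathbb M}$ and $\hat\Theta^{-1}$, each normalized to unit trace, have the same limit.*

So in the diagonal model, the variable importances $\hat{\mathbf C}_{ii}$ asymptotically repeat the inverse squared lengthscales. In the full model, the entire active subspace matrix repeats the fitted metric.

These importances differ from those given by $\mathbf B$. Let $f=g+\sum_{i=1}^Pc_i\mathbb 1_{[x_i\ge1/2]}$, with $g$ Lipschitz and all $c_i\ne0$. Then $\mathbf B=\operatorname{diag}(c_i^2)$. In the diagonal and full models, (2) is solved by $\Lambda\propto\operatorname{diag}(c_i^{-4})$, so the surrogate reports a multiple of $\operatorname{diag}(c_i^4)$.

## 5 Ridge Functions

The matrix $\mathbf B$ always respects ridge structure. Whether the fitted surrogate does so depends on the model.

### 5.1 Axis Bias of the Diagonal Model

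**Corollary 2.** *Suppose that $\mathcal J\ne0$ and that all jump normals equal $\pm\mathbf u$, where $\mathbf u$ has no zero entry. In the diagonal model, the fitted lengthscales become proportional to $1/|u_i|$, and*

$$\hat{\mathbf C}/\operatorname{tr}\hat{\mathbf C}\to\rho\,\mathbf u\mathbf u^\top+(1-\rho)\operatorname{diag}(u_i^2).$$

*Unless all $|u_i|$ are equal, $\mathbf u$ is not an eigenvector of this limit. If $|u_1|>|u_j|$ for all $j>1$, the leading eigenvector of $\hat{\mathbf C}$ converges, up to sign, to a vector $\mathbf w$ with*

$$|w_j/w_1|<|u_j/u_1|\qquad\text{for every }j>1.$$

The estimate thus overstates the dominant input relative to every other input. For almost every direction $\mathbf u$, the corollary applies to both discontinuous test functions of Wycoff (2024).

### 5.2 Recovery by the Full Model

For a ridge function the normals do not span $\mathbb R^P$, and Theorem 1 does not apply to the full model. The fitted metric then degenerates along the inactive directions. Write $A\lessapprox A'$ if, for some constant $C$, we have $A\le(\log N)^CA'$ with probability tending to one.

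**Theorem 2.** *Let $\nu>1$, and let $V$ be a subspace of dimension $1\le d<P$. Suppose $f(x)=F(x_V)$, where $x_V$ is the projection onto $V$ and $F$ is bounded, compactly supported and of bounded variation. Let $U$ be an open cube with closure in $\mathcal X$ such that $\int_U\mathbf n\mathbf n^\top d\mathcal J$ has range $V$.*

*Fit the full model. Let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $\int_U\nabla\hat s\nabla\hat s^\top$, and let $\hat V$ be the span of its top $d$ eigenvectors. Then*

$$\sin\angle(\hat V,V)\lessapprox N^{-1/d},\qquad\lambda_d^{-1}\lessapprox N^{-1/d},\qquad\lambda_{d+1}\lessapprox N^{-1/d},\qquad\int_U(\hat s-f)^2\lessapprox N^{-1/d}.$$

The fit is not told $d$, and the spectrum reveals it: $d$ eigenvalues diverge and the others vanish. We average over $U$ to avoid extrapolation into the corners of $\mathcal X$.

For $d=1$, no estimator can beat the rate $1/N$ uniformly over step functions. Two half-spaces through the center whose normals differ by a small multiple of $1/N$ produce identical data with probability at least $1/2$.

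## 6 Discussion

**Summary:** On a simulator with jumps, maximum likelihood selects the metric in which the jump set has least weighted area. The surrogate active subspace matrix converges to a second moment of the jump normals, reweighted by that metric and shrunk toward the model.

**Conclusions:** Alignment with the axes can be produced in part by the surrogate, and more data do not remove the effect. Fitting a full lengthscale matrix removes it for ridge functions. We have not shown that this effect accounts for the *Flee* results. Our theorems are asymptotic and concern radial kernels, whereas the closed forms of Wycoff, Binois and Wild (2021) use products of univariate kernels.

**Future Work:** The proof gives $\rho$ as a ratio of integrals, but we have not evaluated it or determined its sign. Fitted nuggets, other designs and $P=2$ remain open. So does the case of a smooth component that varies along directions which no jump involves.

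# Supplementary Material

Section B bounds the likelihood for all admissible $\Theta$. Sections C and D evaluate its two terms on compact sets of shapes. Sections E and F prove the main results.

## A Notation and Tools

Put $m=\nu+P/2>3/2$, $k=\lceil m\rceil$, $T=N^{1/P}$ and $H=\log T$. A *polynomial* always has degree below $k$. The norms of $L^2(\mathbb R^P)$ and $L^2(U)$ are $\|\cdot\|$ and $\|\cdot\|_U$, and $\Delta_zu=u(\cdot+z)-u$. Constants $c,C>0$ do not depend on $N$. "W.h.p." means with probability tending to one.

With the unitary Fourier transform, let

$$\mathcal E_\kappa(u)=\int(\kappa^2+|\xi|^2)^m|\hat u(\xi)|^2d\xi .$$

For $\kappa>0$ this is the squared native norm of a multiple of $\Phi_\nu(\kappa|x-x'|)$. Let $K_\kappa$ be the corresponding kernel matrix and $D_\kappa=N^{-1}\log\det K_\kappa$. Let $S_\kappa v$ be the interpolant of $v$ on $X$ with least energy $\mathcal E_\kappa$. That energy is $Q_\kappa(v)=v(X)^\top K_\kappa^{-1}v(X)$. As $\kappa$ grows, $Q_\kappa$ increases and $D_\kappa$ decreases. Every interpolant $w$ of $v$ satisfies

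$$\mathcal E_\kappa(w-S_\kappa v)=\mathcal E_\kappa(w)-Q_\kappa(v).\tag{3}$$

**Working coordinates.** Write $\Theta=\Lambda/(\kappa T)^2$. The map $x\mapsto T\Lambda^{-1/2}x$ sends $\mathcal X$ to a parallelepiped $\Omega$ of volume $N$. In these coordinates $s_\Theta=S_\kappa f$. Since $\mathcal L$ is invariant under rescaling $K$, we have $\mathcal L=\log Q_\kappa(f)+D_\kappa$.

We couple $X$ with Poisson processes $\Pi^-\subset\Pi\subset\Pi^+$ on $\mathbb R^P$, of intensities $1-N^{-1/3}$, $1$ and $1+N^{-1/3}$. The coupling can be chosen so that $\Pi^-\cap\Omega\subset X\subset\Pi^+$ except with superpolynomially small probability.

**Local approximation.** Let $e(\mathcal B)$ be the squared Sobolev–Slobodeckij seminorm of order $m$ of $u$ on a ball $\mathcal B$ of radius $t$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a polynomial $p$ with

$$\sup_{\mathcal B}|u-p|^2+t^{2-P}\|\nabla(u-p)\|_{\mathcal B}^2\le Ct^{2\nu}e(\mathcal B).\tag{4}$$

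If $\nu>1$, the same bound holds for $t^2\sup_{\mathcal B}|\nabla(u-p)|^2$. For balls that overlap at most $n$ times, $\sum e(\mathcal B)\le Cn\,\mathcal E_0(u)$.

Cut a parallelepiped into $n_0^P$ congruent pieces, and call it *filled* if each piece contains a design point. By Markov's polynomial inequality, we can fix $n_0$ so that on every filled parallelepiped, $\sup|p|$ is at most twice the maximum of $|p|$ over its design points.

Partition $\mathcal X$ into cubes of side about $H/T$. All are filled except with superpolynomially small probability. On that event, applying (4) around each cube gives the usual sampling inequality (compare Narcowich et al., 2005), uniformly over compact sets of shapes:

$$u|_X=0\quad\Longrightarrow\quad\|u\|_\Omega^2+\|\nabla u\|_\Omega^2\le CH^{2m}\mathcal E_0(u).\tag{5}$$

The same holds for the design $\Pi\cap\Omega$.

**Close points.** Let $\chi$ be a smooth bump supported in the ball of radius $1/2$, with $\chi(0)=1$. For $x\in X$, the function

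$$w_x(y)=\chi(y-x)\prod_{x'\in X,\ 0<|x'-x|<1}\frac{(y-x')\cdot(x-x')}{|x-x'|^2}$$

equals $1$ at $x$ and vanishes on the rest of $X$. Each factor has $C^k$ norm at most $C/|x-x'|$ on the support. If there are $n$ factors, at most $2^n$ of the supports meet that of $w_x$. Interpolating by $\sum v(x)w_x$ therefore gives

$$Q_1(v)\le\mathcal W(v):=\sum_{x\in X}v(x)^2W_x^2,\qquad W_x=C\prod_{0<|x'-x|<1}\frac C{|x-x'|}.\tag{6}$$

The weights increase when points are added, so we may compute them in $\Pi^+$. For a Poisson process of intensity at most $2$ with a point added at $0$,

$$\mathbb EW_0^p\le C^p\exp\Big(2\int_{|y|<1}(C/|y|)^pdy\Big)<\infty\qquad(0<p<3),$$

because $P\ge3$. Mecke's formula then gives $\mathbb E\mathcal W(v)\le C\|v\|^2$.

**Translations.** A bounded function $u$ of bounded variation satisfies $\|\Delta_zu\|^2\le2|z|\,\|u\|_\infty|Du|(\mathbb R^P)$. Fix a smooth even probability density $\varphi$ on the unit ball with nonnegative Fourier transform, and let $\varphi_h$ be its dilation to scale $h$. By Plancherel,

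$$\|u-\varphi_h*u\|^2+h^2\|\nabla\varphi_h*u\|^2+h^{2m}\mathcal E_0(\varphi_h*u)\le C\!\int\!\min(1,h^2|\xi|^2)|\hat u|^2\le C\sup_{|z|\le h}\|\Delta_zu\|^2.\tag{7}$$

Let $U$ be a cube with closure in $\mathcal X$ and $|Df|(\partial U)=0$. For each $l\ge1$, uniformly over bounded $z$,

$$h^{-1}\|\Delta_{hz}^lf\|_U^2\to\binom{2l-2}{l-1}\int_U|z\cdot\mathbf n|\,d\mathcal J\qquad(h\downarrow0).\tag{8}$$

For $l=1$, compare Poliakovsky (2017). To prove (8), restrict $f$ to a line parallel to $z$. Write the restriction as finitely many steps plus a remainder whose jumps are smaller than $\eta$. For small $h$, the steps contribute exactly $\binom{2l-2}{l-1}|z|$ times the sum of their squared sizes. The differences of the remainder are eventually $O(\eta)$ in supremum norm and are $O(h)$ in $L^1$, so their contribution vanishes with $\eta$. Now integrate over lines, using dominated convergence and the slicing theorem (Ambrosio et al., 2000, §3.11). Uniformity follows from $\|\Delta^l_{hz}f-\Delta^l_{hz'}f\|_U^2\le Ch|z-z'|$.

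## B A Bound for All Lengthscales

Fix an open cube $U$ with closure in $\mathcal X$ and $\int_Uf^2>0$. Fix $\delta>0$ small compared with its distance to $\partial\mathcal X$.

By rounding entries, we find at most $N^C$ shapes in $\mathbb M$ such that every admissible $\Theta$ satisfies $\Theta'/2\preceq\Theta\preceq2\Theta'$ for a multiple $\Theta'$ of one of them. Let $\Theta'$ have eigenvalues $\ell_j^2$ and orthonormal eigenvectors $e_j$. In the diagonal model we take the coordinate vectors. Define $t$ by

$$\prod_jr_j=1/N,\qquad r_j=\min(\delta,t\ell_j),$$

and put $\tau=\min(t,1)$. The *cell* $\mathcal K$ is the centered box with side $r_j$ along $e_j$. It depends only on the shape of $\Theta'$. Let $E(u)$ denote $\mathcal E_1(u)$ computed in the coordinates $\Theta'^{-1/2}x$.

**Lemma 2.** *W.h.p., for all admissible $\Theta$ and all $z\in\mathcal K/(2k)$,*

$$Ce^{\mathcal L(\Theta)}\ \ge\ \tau^{2\nu}E(s_\Theta)\ \ge\ cN\max\big\{\tau^{2m},\|\Delta_z^kf\|_U^2\big\}-C\log N .$$

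*Proof.* The kernels for $\Theta$ and $\Theta'$ have spectral densities within constant factors of each other. So for the first inequality, it suffices to show $N^{-1}\log\det K\ge2\nu\log\tau-C$ for the kernel matrix $K$ of $E$.

As in Karvonen (2023), write $\det K$ as a product of sequential conditional variances. Let $\eta_i$ be the distance from $x_i$ to its nearest predecessor in the coordinates $\Theta'^{-1/2}x$. A bump function shows that the $i$th variance is at least

$$c\min(1,\eta_i)^{2\nu}\ge c\,\tau^{2\nu}\min(1,\eta_i/t)^{2\nu}.$$

The smallest $r_j$ equals $t\ell_j$. Hence, for $\lambda\le1$,

$$\mathbb P(\eta_i\le\lambda t\mid x_1,\dots,x_{i-1})\le N\prod_j\min(\sqrt P,2\lambda t\ell_j)\le C\lambda .$$

It follows that $\mathbb E\prod_i\min(1,\eta_i/t)^{-1/2}\le C^N$. This product depends only on the shape of $\Theta'$. By Markov's inequality and a union bound, it is w.h.p. at most $(eC)^N$ for all $N^C$ shapes. This proves the first inequality.

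For the second, tile space by translates of $\mathcal K$ and keep the cells contained in $\mathcal X$. For a translate $\mathcal K'$, let $\theta(\mathcal K')$ be the least mean of $|f-p|^2$ on $\mathcal K'$ over polynomials $p$. Since $\Delta_z^k$ annihilates polynomials, the mean of $|\Delta_z^kf|^2$ on $x+\mathcal K/2$ is at most $C\theta(x+\mathcal K)$. Averaging over the offset of the tiling, we find a deterministic offset for which

$$\sum_{\mathcal K'}\theta(\mathcal K')\ge cN\|\Delta_z^kf\|_U^2\qquad\text{for all }z\in\mathcal K/(2k).$$

W.h.p., $X$ contains a Poisson process of intensity $N/2$ on $\mathcal X$. Taking maxima over its points in $\mathcal K'$, put

$$Z=\inf_p\max|f-p|^2,\qquad Z'=\max f^2,$$

with value $0$ for an empty cell.

With probability at least $c$, a cell contains exactly $n_0^P+1$ points, of which the first $n_0^P$ fill it. Let $p_0$ be a best approximation on those first points, and $p$ a best approximation on all of them. Then $|p-p_0|\le4\sqrt Z$ on the cell. So $|f-p_0|\le5\sqrt Z$ at the last point, which is uniform and independent of $p_0$. Thus $\mathbb EZ\ge c\,\theta(\mathcal K')$. Also $\sum\mathbb EZ'\ge cN$, because the cells cover $U$.

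These variables are bounded, nonnegative and independent across cells. By Chernoff's bound and a union bound over shapes, each of $\sum Z$ and $\sum Z'$ is w.h.p. at least half its mean minus $C\log N$.

In the coordinates $\Theta'^{-1/2}x$, the cells have sides at most $t$. A side is shorter than $t$ only if $r_j=\delta$, and there are at most $C$ layers of cells in such a direction. Hence, for $\lambda\ge1$, the balls of radius $\lambda t$ around the cell centers overlap at most $C\lambda^P$ times.

If $t\le1$, then (4) gives $\sum Z\le Ct^{2\nu}E(s_\Theta)$, and Sobolev embedding on balls of radius $\sqrt P$ gives $\sum Z'\le Ct^{-P}E(s_\Theta)$. If $t>1$, Sobolev embedding gives $\sum Z\le\sum Z'\le CE(s_\Theta)$. The second inequality follows in both cases. ∎

## C The Data-Fit Term and the Gradients

### C.1 A Local Interpolant

We use a continuous form of the IMS localization formula from the theory of Schrödinger operators. For large $R$, put $\epsilon=R^{-2}$ and $L=R^3$. Let $\psi$ be real, smooth, radial and supported in the unit ball, with $\|\psi\|=1$. Put $\psi_z(x)=L^{-P/2}\psi((x-z)/L)$, so that $\int\psi_z(x)^2dz=1$.

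Let $\omega(\xi)=(\epsilon^2+|\xi|^2)^{\pm m}$. The ratio $\omega(\xi+\eta)/\omega(\xi)$ lies between $(1+|\eta|/\epsilon)^{-2m}$ and $(1+|\eta|/\epsilon)^{2m}$. Since $\epsilon L=R$,

$$\omega*|\hat\psi_0|^2=(1+O(1/R))\,\omega .\tag{9}$$

Plancherel gives $\iint\omega|\widehat{\psi_zu}|^2d\xi\,dz=\int(\omega*|\hat\psi_0|^2)|\hat u|^2d\xi$. The positive exponent yields the first bound below, and the negative exponent yields the second by duality:

$$\int\mathcal E_\epsilon(\psi_zu)\,dz\le(1+\tfrac CR)\,\mathcal E_\epsilon(u),\qquad\mathcal E_\epsilon\Big(\int\psi_zu_z\,dz\Big)\le(1+\tfrac CR)\int\mathcal E_\epsilon(u_z)\,dz.\tag{10}$$

For compactly supported $v$, let $u_z$ be the $\mathcal E_\epsilon$-minimal interpolant of $\psi_zv$ at the design points within distance $L$ of $z$. Define

$$\tilde Sv=\int\psi_zu_z\,dz,\qquad\tilde Q(v)=\int\mathcal E_\epsilon(u_z)\,dz .$$

These make sense for any locally finite design, and $\tilde Sv$ interpolates $v$. By (6) and (10), $\mathcal E_\epsilon(\tilde Sv)\le C\tilde Q(v)\le C\mathcal W(v)$.

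**Lemma 3.** *Suppose that (5) holds and that the support of $v$ is at distance more than $3L$ from $\Omega^c$. Then, for all $0<\kappa\le\epsilon$,*

$$|\tilde Q(v)-Q_\kappa(v)|+\|\nabla(\tilde Sv-S_\kappa v)\|_\Omega^2\le CH^{4m}R^{-1}\mathcal W(v).$$

*Proof.* Let $u=S_\kappa v$. Applying (5) to $u-S_1v$ gives $\|u\|_\Omega^2\le CH^{2m}\mathcal W(v)$. Define a kernel $\phi$ by the operator identity $I-\phi*=(I-\varphi_R*)^k$, and put

$$w=(u-\phi*u)+\phi*(u\mathbb 1_\Omega).$$

Then $w=u$ at distance more than $kR$ from $\Omega^c$. The multiplier of $I-\phi*$ is at most $\min(1,CR|\xi|)^m$ in absolute value. Hence

$$\mathcal E_\epsilon(w)^{1/2}\le(1+C\epsilon R)\,\mathcal E_0(u)^{1/2}+CR^{-m}\|u\|_\Omega .$$

If the ball of radius $L$ around $z$ meets the support of $v$, then $\psi_zw$ is a competitor for $u_z$. Otherwise $u_z=0$. So (10) gives $\tilde Q(v)\le Q_\kappa(v)+CH^{2m}\mathcal W(v)/R$.

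In the other direction, $Q_\kappa(v)\le\mathcal E_\kappa(\tilde Sv)\le(1+C/R)\tilde Q(v)$. The bound on gradients now follows from (3) and (5). ∎

### C.2 Poisson Averages

Let $\tilde G(v)$ stand for either $\tilde Q(v)$ or $\|\partial_e\tilde Sv\|^2$, where $e$ is a unit vector. Each is a nonnegative quadratic form $\sum_{x,x'}g_{xx'}v(x)v(x')$ over pairs of design points. The coefficient $g_{xx'}$ vanishes for $|x-x'|>4L$ and is determined by the points within $6L$ of $x$. Since $\|\nabla u\|^2\le\epsilon^{2-2m}\mathcal E_\epsilon(u)$, Cauchy–Schwarz gives

$$|g_{xx'}|\le R^CW_xW_{x'}.\tag{11}$$

Take $\Pi$ as the design. By Mecke's formula and stationarity,

$$\mathbb E\tilde G(v)=\mathbb Eg_{00}\,\|v\|^2+\iint h_R(x-x')v(x)v(x')\,dx\,dx'=\int G_R(\xi)|\hat v(\xi)|^2d\xi .$$

Here $g_{00}$ is computed in $\Pi\cup\{0\}$. The function $h_R$ is even and supported in the ball of radius $4L$, and $\int|h_R|\le R^C$ by (11). So the multiplier $G_R$ is nonnegative, bounded and $R^C$-Lipschitz. By the Riemann–Lebesgue lemma it tends to $\mathbb Eg_{00}$ at infinity.

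**Lemma 4.** *As $R\to\infty$, $G_R$ converges uniformly to a limit $G$, with $|G_R^{1/2}-G^{1/2}|\le CR^{-1/3}$. For the two forms, the limits are*

$$q(|\xi|)\qquad\text{and}\qquad e^\top\Big[(\alpha-\beta)(|\xi|)\frac{\xi\xi^\top}{|\xi|^2}+\beta(|\xi|)I\Big]e .$$

*The functions $q,\alpha,\beta$ are continuous and nonnegative, are $O(t^2)$ as $t\to0$, and have strictly positive limits at infinity.*

*Proof.* Let $R\le R'\le R^2$. Take a cube of side $T'=R^{C'}$, with $C'$ large. Let $v$ be $e^{i\xi\cdot x}$ times a smooth bump of scale $T'$ supported in the middle half of the cube. Real and imaginary parts are treated separately. By the Lipschitz bound, $\mathbb E\tilde G(v)/\|v\|^2=G_R(\xi)+O(1/R)$, and likewise for $R'$.

Apply Lemma 3 on this cube with $\kappa=R^{-4}$, once for $R$ and once for $R'$. In both cases the right side has expectation at most $CR^{-2/3}\|v\|^2$. The event on which (5) fails contributes less than this, by Hölder's inequality, because $\tilde G(v)\le R^C\mathcal W(v)$ and $\mathbb E\mathcal W(v)^{5/4}\le R^C$. The triangle inequality gives $|G_R^{1/2}-G_{R'}^{1/2}|\le CR^{-1/3}$, uniformly in $\xi$.

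Summing along $R,R^2,R^4,\dots$ proves the convergence. Continuity and the existence of a limit at infinity pass to $G$. The stated forms follow from the orthogonal invariance of the construction.

For small $\xi$, take $R=|\xi|^{-3}$ and the same $v$ and $\kappa$. Then $\mathcal E_\kappa(v)\le C|\xi|^{2m}\|v\|^2$ and $\|\nabla v\|^2\le C|\xi|^2\|v\|^2$. Using $Q_\kappa(v)\le\mathcal E_\kappa(v)$, and (5) for $S_\kappa v-v$, we obtain

$$G(\xi)\le C\big(|\xi|^2+(\log R)^{2m}|\xi|^{2m}+R^{-2/3}\big)\le C|\xi|^2 .$$

It remains to bound $\mathbb Eg_{00}$ below, uniformly in $R$. Let $u=\tilde S\mathbb 1_{\{0\}}$, so that $u(0)=1$ and $u$ vanishes on $\Pi$. With positive probability $[1,2]^P$ is filled. On that event (4) forces $\mathcal E_0(u)\ge c$, and so $\tilde Q(\mathbb 1_{\{0\}})\ge c$.

For the gradient, split the Fourier integral at $|\xi|=\lambda$. Since $P\ge3$,

$$1\le C\int|\hat u|\le C\big(\lambda^{P/2-1}\|\nabla u\|+\lambda^{-\nu}W_0\big).$$

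With positive probability the unit ball contains no other point, and then $W_0=C$. A large constant $\lambda$ gives $\|\nabla u\|\ge c$ on that event. Finally, $\mathbb E\|\partial_eu\|^2=\mathbb E\|\nabla u\|^2/P$ by isotropy. ∎

The lemma shows that the constants

$$(q_0,a,b)=\frac1\pi\int_0^\infty\big(q(t),\alpha(t),\beta(t)\big)\frac{dt}{t^2}$$

are finite and strictly positive.

### C.3 Uniform Limits

From now on $R=\exp\sqrt{\log T}$. This grows faster than every power of $H$ and more slowly than every positive power of $T$. Put $\kappa_0=T^{-1/2}$.

**Lemma 5.** *In probability, uniformly over $0<\kappa\le\kappa_0$ and over $\Lambda$ in any compact set of shapes,*

$$T^{1-P}Q_\kappa(f)\to q_0\mathcal A(\Lambda),\qquad T^{-1}\mathbf C(\Theta)\to(a-b)\mathbf B_\Lambda+b\,\mathcal A(\Lambda)\Lambda^{-1}.$$

*Proof.* We first fix $\Lambda$, keeping all constants uniform. Call a quantity *negligible* if, for some $c>0$, it is at most $T^{P-1}R^{-c}$ with probability at least $1-R^{-c}$.

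*Step 1: removing the boundary and the low frequencies.* Let $\zeta$ be a smooth cutoff supported in $\mathcal X$, with $|\nabla\zeta|\le CT^{1/2}$. Take it to vanish within $T^{-1/2}$ of $\partial\mathcal X$ and to equal $1$ beyond distance $3T^{-1/2}$. Put $f_1=\zeta f$. Extend $f$ by even reflection. Let $f_2$ be this extension times a similar cutoff, which equals $1-\zeta$ on $\mathcal X$ and is supported within $3T^{-1/2}$ of $\partial\mathcal X$. In working coordinates, the product rule and (1) give

$$\|f_1\|^2+\|f_2\|^2\le CT^P,\qquad\|\Delta_zf_1\|^2\le C|z|T^{P-1},\qquad\sup_{|z|\le1}\|\Delta_zf_2\|^2\le CT^{P-1-c}.$$

Let $g=\varphi_{\sqrt R}*f_1$ and $v=f_1-g$. Then $v$ is bounded and supported at distance at least $cT^{1/2}$ from $\Omega^c$. By (7), $\|v\|^2\le C\sqrt R\,T^{P-1}$.

The function $w=g+\varphi*f_2+S_1(f_2-\varphi*f_2)$ interpolates $f-v$. By (6), (7) and $\kappa_0^{2m}T^P\le T^{P-3/2}$, the quantity $\mathcal E_{\kappa_0}(w)+\|\nabla w\|^2$ is negligible. By (3) and (5), so are $Q_\kappa(f-v)$ and $\|\nabla S_\kappa(f-v)\|_\Omega^2$, simultaneously for all $\kappa\le\kappa_0$. The error in Lemma 3 is also negligible. It therefore suffices to study $\tilde G(v)$.

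*Step 2: concentration.* Partition space into cubes of side $L$. Write $\tilde G(v)=\sum_jZ_j$ by grouping the terms $g_{xx'}v(x)v(x')$ according to the cube containing $x$. Let $O_j$ be the $7L$-neighborhood of cube $j$, and let $n_j=|\Pi^+\cap O_j|$. For any design contained in $\Pi^+$, (11) gives

$$|Z_j|\le R^Cn_j\sum_{x\in\Pi^+\cap O_j}v(x)^2W_x^2 .$$

Replacing $X$ by $\Pi$ changes $Z_j$ only if $O_j$ meets $\Pi^+\setminus\Pi^-$. Given $\Pi^+$, this has probability at most $2n_jN^{-1/3}$. On the coupling event, the expected total change is thus at most $R^CN^{-1/3}\|v\|^2$, so the change is negligible.

For the design $\Pi$, Mecke's formula, Hölder's inequality and the boundedness of $v$ give

$$\mathbb E|Z_j|^{5/4}\le R^C\,\mathbb E\Big[n_j^{3/2}\sum_{x\in\Pi^+\cap O_j}|v(x)|^{5/2}W_x^{5/2}\Big]\le R^C\int_{O_j}v^2 .$$

The $Z_j$ split into a bounded number of families of independent variables. For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) give $\mathbb E|\sum Y_j|^p\le2\sum\mathbb E|Y_j|^p$. Hence $\mathbb E|\tilde G(v)-\mathbb E\tilde G(v)|^{5/4}\le R^CT^{P-1}$, and the fluctuation is negligible.

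*Step 3: the mean.* We have $\mathbb E\tilde G(v)=\int G_R|\hat v|^2$. By Lemma 4 and (7), its square root differs from $(\int G|\hat f_1|^2)^{1/2}$ by at most

$$CR^{-1/3}\|v\|+C\|\nabla g\|=o(T^{(P-1)/2}).$$

Let $f_T(x)=(\zeta f)(x/T)$ and $d\sigma_T=T^{1-P}|\hat f_T|^2d\xi$. Then $T^{1-P}\int G|\hat f_1|^2=\int G(\Lambda^{1/2}\xi)\,d\sigma_T$.

Let $\sigma$ be the image of $d\mathcal J\otimes dt/(2\pi t^2)$, $t\in\mathbb R$, under $\xi=t\mathbf n$. Apply (8) on cubes exhausting $\mathcal X$. The region outside such a cube is controlled by the variation of $f$ near it, and the gradient of $\zeta$ contributes $O(T^{-1/2})$. We obtain

$$\int(2-2\cos\xi\cdot z)\,d\sigma_T\to\int|z\cdot\mathbf n|\,d\mathcal J=\int(2-2\cos\xi\cdot z)\,d\sigma .$$

These are exponents of symmetric infinitely divisible laws. Convergence of such laws implies convergence of their Lévy measures against bounded continuous functions that vanish near $0$ (Sato, 1999, Theorem 8.7). This is a form of Porod's law from scattering theory.

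By (7), $\int\min(\eta^2,|\xi|^2)\,d\sigma_T\le C\eta$ for all $\eta>0$. Since $G(\xi)=O(|\xi|^2)$, the convergence extends to $G(\Lambda^{1/2}\xi)$. It is uniform in $\Lambda$, because $G$ is continuous and has a limit at infinity.

For $G=q$, the limit is $q_0\mathcal A(\Lambda)$. For the gradients, note that $\mathbf C(\Theta)=T^{2-P}\Lambda^{-1/2}\big(\int_\Omega\nabla s\nabla s^\top\big)\Lambda^{-1/2}$, where $s=S_\kappa f$. The limit of $T^{-1}\mathbf C(\Theta)$ is therefore

$$\int\sqrt{\mathbf n^\top\Lambda\mathbf n}\,\Big[(a-b)\frac{\mathbf n\mathbf n^\top}{\mathbf n^\top\Lambda\mathbf n}+b\Lambda^{-1}\Big]d\mathcal J .$$

*Step 4: uniformity.* Take a net of shapes of mesh $H^{-4m}$. It has at most $H^C$ elements, so Steps 1–3 hold simultaneously on it. For a given $\kappa$, the energies attached to neighboring shapes agree up to a factor $1+O(H^{-4m})$, and hence so do the values of $Q_\kappa(f)$. By (3) and (5), the two interpolants satisfy $\|\nabla(s-s')\|_\Omega^2\le CH^{-2m}Q_\kappa(f)$. This extends both limits to the whole compact set. ∎

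## D The Determinant

**Lemma 6.** *Suppose $N$ distinct points lie in a box with $d\ge1$ sides of length $O(N^{1/d})$ and all other sides of length $O(1)$. For $N^{-1/d}\le\kappa\le\kappa'\le1$,*

$$0\le D_\kappa-D_{\kappa'}\le C\kappa'\qquad\text{and}\qquad D_\kappa\le C .$$

*Proof.* Put $\lambda(\xi)=(\kappa^2+|\xi|^2)^{1/2}$ and $p(\xi)=(2\pi)^{-P}\lambda^{-2m}Q_\kappa(e^{i\xi\cdot x})$, with $Q_\kappa$ extended as a Hermitian form. The spectral representation of $K_\kappa$ gives

$$\int p=\operatorname{tr}(K_\kappa^{-1}K_\kappa)=N,\qquad-\kappa\,\partial_\kappa D_\kappa=\frac{2m}N\int\frac{\kappa^2}{\lambda^2}\,p .$$

For $|\xi|\le1$, multiply the wave by a cutoff equal to $1$ on the box. Take its width to be $CN^{1/d}$ in the $d$ long directions and $C/\lambda(\xi)$ in the others. All widths exceed $1/\lambda(\xi)$, so this interpolant has energy at most $CN\lambda^{2m-(P-d)}$. Hence $p\le CN\lambda^{1-P}$ for $|\xi|\le1$, and

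$$-\kappa\,\partial_\kappa D_\kappa\le C\kappa^2\int\lambda^{-1-P}d\xi+2m\kappa^2\le C\kappa .$$

Integrating gives the first claim. The second follows because $D_1\le C$ by Hadamard's inequality. ∎

**Lemma 7.** *There are numbers $\bar D_N$, independent of $\Lambda$, such that $D_\epsilon-\bar D_N\to0$ in probability, uniformly over compact sets of shapes.*

*Proof.* Shapes within a factor $1+\eta$ of each other have values of $D_\epsilon$ within $C\eta$. So it suffices to treat one $\Lambda$.

Place in $\Omega$ cubes of side $R^4$, separated by $2L$, of total volume $N(1-O(1/R))$. Their number can be taken to be the same for all shapes in the compact set. Let $X'$ consist of the points of $\Pi$ in these cubes.

Adding a point $x$ to a subset of $\Pi^+$ changes the log determinant by a log conditional variance, which lies between $-2\log W_x$ and $C\log R$. On the coupling event, replacing $X$ by $X'$ therefore changes the log determinant by $O(N\log R/R)$ in expectation.

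Now taper the kernel (compare Furrer et al., 2006) by multiplying it by $\int\psi_z(x)\psi_z(x')\,dz$. By (9), this changes every kernel matrix by a factor $1+O(1/R)$ in the positive semidefinite order. The tapered matrix of $X'$ is block diagonal. So, up to $O(|X'|/R)$, the log determinant of $X'$ is the sum of the log determinants of the separate cubes.

These summands are i.i.d., their law does not involve $\Lambda$, and their variance is at most $R^C$. Chebyshev's inequality finishes the proof. ∎

## E Proofs for Sections 4 and 5.1

**Proof of Lemma 1.** For a shape $\Lambda\in\mathbb M$ with largest eigenvalue $\lambda_{\max}$,

$$\mathcal A(\Lambda)\ge\lambda_{\max}^{-1/2}\operatorname{tr}(\Lambda[\mathbf B]_{\mathbb M})\ge c\lambda_{\max}^{1/2}.$$

So a minimizer exists.

Any two distinct shapes in $\mathbb M$ are joined by a curve $\Lambda_t=\Lambda^{1/2}e^{t\Xi}\Lambda^{1/2}$, with $\Xi\in\mathbb M$ nonzero and traceless. The function $t\mapsto(\mathbf n^\top\Lambda_t\mathbf n)^{1/2}$ is analytic and log-convex. It is therefore strictly convex unless it is constant, which requires $\Xi\Lambda^{1/2}\mathbf n=0$. This cannot hold $\mathcal J$-almost everywhere, because $\operatorname{tr}(\Lambda^{1/2}\Xi^2\Lambda^{1/2}[\mathbf B]_{\mathbb M})>0$. Hence $\mathcal A(\Lambda_t)$ is strictly convex.

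Its derivative at $0$ is $\frac12\operatorname{tr}(\Xi\Lambda^{1/2}\mathbf B_\Lambda\Lambda^{1/2})$. This vanishes for all $\Xi$ exactly when $[\mathbf B_\Lambda]_{\mathbb M}\propto\Lambda^{-1}$. The identity $\operatorname{tr}(\Lambda\mathbf B_\Lambda)=\mathcal A(\Lambda)$ gives the constant in (2). ∎

**Proof of Theorem 1.** Write $\hat\Theta=\hat\Lambda/(\hat\kappa T)^2$.

*Compactness.* Compare $\hat\Theta$ with the choice $(\kappa,\Lambda)=(\kappa_0,I)$. Lemmas 5 and 6 give $e^{\mathcal L(\hat\Theta)}\le CN/T$ w.h.p.

Choose a cube $U$ as in (8), so large that $[\int_U\mathbf n\mathbf n^\top d\mathcal J]_{\mathbb M}$ is positive definite. In the diagonal and full models, each axis $e_j$ of the cell has $e_je_j^\top\in\mathbb M$, so $\int_U|e_j\cdot\mathbf n|\,d\mathcal J\ge c$. For small enough $\delta$, (8) then gives $\|\Delta^k_{he_j}f\|_U^2\ge ch$ for all $h\le\delta$.

Lemma 2, with $z=r_je_j/(4k)$, now gives $r_j\le C/T$ for every $j$. Since $\prod r_j=T^{-P}$, all the sides are of order $1/T$, and $r_j=t\ell_j$. Thus $\hat\Lambda$ lies in a fixed compact set w.h.p. In the scalar model this is trivial.

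It follows that $t$ is of order $\hat\kappa$. Lemma 2 also gives $\tau^{2m}\le C/T$, so w.h.p.

$$\hat\kappa\le CT^{-1/(2m)}\le\epsilon .$$

*The shape.* Let $\kappa_1=\min(\hat\kappa,\kappa_0)$. By monotonicity, $Q_{\hat\kappa}\ge Q_{\kappa_1}$ and $D_{\hat\kappa}\ge D_\epsilon$. Lemmas 5 and 7 then give

$$\mathcal L(\hat\Theta)\ge\log\big(q_0T^{P-1}\mathcal A(\hat\Lambda)\big)+\bar D_N-o_{\mathbb P}(1).$$

By Lemmas 5–7, the value of $\mathcal L$ at $(\kappa_0,\Lambda_*)$ is $\log(q_0T^{P-1}\mathcal A(\Lambda_*))+\bar D_N+o_{\mathbb P}(1)$. Therefore $\mathcal A(\hat\Lambda)\le\mathcal A(\Lambda_*)+o_{\mathbb P}(1)$. Compactness and Lemma 1 yield $\hat\Lambda\to\Lambda_*$.

*The matrix.* If $\hat\kappa\le\kappa_0$, Lemma 5 applies to $\hat s$ directly. Otherwise, compare $\hat\Theta$ with $(\kappa_0,\hat\Lambda)$. Near-maximality and Lemma 6 give

$$\mathcal E_{\kappa_0}(\hat s)\le Q_{\hat\kappa}(f)\le e^{C\hat\kappa+2/N}Q_{\kappa_0}(f).$$

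By (3) and (5), $\|\nabla(\hat s-S_{\kappa_0}f)\|_\Omega^2\le CH^{2m}T^{-1/(2m)}T^{P-1}=o(T^{P-1})$. In either case, Lemma 5 and (2) give

$$T^{-1}\hat{\mathbf C}\to(a-b)\mathbf B_*+b\,\mathcal A(\Lambda_*)\Lambda_*^{-1}=(a-b)\mathbf B_*+Pb\,[\mathbf B_*]_{\mathbb M}.$$

Set $c_0=a+(P-1)b$ and $\rho=(a-b)/c_0$. Since $a,b>0$, we have $-1/(P-1)<\rho<1$. ∎

**Proof of Corollary 1.** The projection of the limit onto $\mathbb M$ is $c_0[\mathbf B_*]_{\mathbb M}$, which is a positive multiple of $\Lambda_*^{-1}$ by (2). ∎

**Proof of Corollary 2.** Here $\mathbf B_*\propto\mathbf u\mathbf u^\top$, so both limits follow from Theorem 1 and (2). Put $d_i=(1-\rho)u_i^2$. Since $\rho\ne1$, the vector $\mathbf u$ is an eigenvector only if all $u_i^2$ agree.

Suppose $|u_1|>|u_j|$ for all $j>1$. Let $\lambda$ be the top eigenvalue and $\mathbf w$ a corresponding eigenvector. The Rayleigh quotient at $u_1e_1-u_je_j$ gives

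$$\lambda\ge\frac{d_1+d_j}2+\frac{1+\rho}2\cdot\frac{(u_1^2-u_j^2)^2}{u_1^2+u_j^2}>\frac{d_1+d_j}2 .$$

As $d_1>d_j$, this implies $|\lambda-d_1|<\lambda-d_j$. The eigenvalue equation reads

$$(\lambda-d_j)\,w_j/u_j=\rho\,\mathbf u^\top\mathbf w=(\lambda-d_1)\,w_1/u_1 .$$

So $w_1$ determines $\mathbf w$, the eigenvalue is simple, and $|w_j/u_j|<|w_1/u_1|$. Simplicity gives convergence of the leading eigenvector. ∎

## F Proof of Theorem 2

Put $r=N^{-1/d}$. Let $A$ be the linear map that multiplies by $1/r$ on $V$ and is the identity on $V^\perp$, so that $\det A=N$. Choose a slightly smaller concentric cube $U'\subset U$ with $|Df|(\partial U')=0$ on which the normals still span $V$. By (8), for $l\in\{1,k\}$ and all small $z$,

$$\|\Delta_z^lf\|_{U'}^2=\|\Delta_{z_V}^lf\|_{U'}^2\ge c|z_V| .\tag{12}$$

*Step 1: a competitor.* Use the energy $\mathcal E_r$ in the coordinates $Ax$. The corresponding $\Theta$ has condition number $N^{2/d}$, so it is admissible. Lemma 6 gives $D_r\le C$.

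Let $F_r(y)=F(ry)$ on $V$, and let $\lambda(\xi)=(r^2+|\xi|^2)^{1/2}$. By (7) in dimension $d$,

$$\int_V\min(1,\lambda^2)|\hat F_r|^2\le Cr^{1-d}=CNr .$$

Let $\chi$ be a smooth bump on $V^\perp$ equal to $1$ on a large ball. For $(y,y')\in V\times V^\perp$, set

$$w(y,y')=(2\pi)^{-d/2}\int_{|\xi|\le1}\hat F_r(\xi)\,e^{i\xi\cdot y}\,\chi(\lambda(\xi)y')\,d\xi .$$

Then $\mathcal E_r(w)=C\int_{|\xi|\le1}\lambda^{2\nu+d}|\hat F_r|^2\le CNr$. On $A\mathcal X$, the difference $f-w$ is the high-frequency part of $F_r$, so its squared $L^2$ norm there is at most $CNr$. The design has unit intensity in these coordinates, so (6) gives $Q_r(f)=O_{\mathbb P}(Nr)$. Hence $e^{\mathcal L(\hat\Theta)}\lessapprox Nr$.

*Step 2: the fitted cell.* Apply Lemma 2 to $\hat\Theta$, with $\delta$ small enough for (12). It gives $\tau^{2m}\lessapprox r$, so $t=\tau<1$ w.h.p. It also gives

$$t^{2\nu}E(\hat s)\lessapprox Nr,\qquad\max_{z\in\mathcal K}|z_V|\lessapprox r .\tag{13}$$

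Thus $A\mathcal K$ is a symmetric convex body of volume $1$ inside a ball of radius $(\log N)^C$. Such a body contains a centered ball of radius $(\log N)^{-C'}$, since otherwise it would lie in a slab too thin to hold its volume.

*Step 3: the inactive directions.* Tile space by deterministic boxes with sides $r\log^2N$ along $V$ and $\delta$ along $V^\perp$. Keep the tiles $\mathcal T$ that meet $U$. They lie in $\mathcal X$ and are all filled w.h.p.

By Step 2, each tile lies in a translate of $(\log N)^C\mathcal K$. In the coordinates $\Theta'^{-1/2}x$ of Section B, it therefore lies in a concentric ball of radius $t(\log N)^C$. Suppose two such balls meet. The difference $z$ of the tile centers then has $|z\cdot e_j|\lessapprox t\ell_j$ and $|z|\le\sqrt P$. So $z\in(\log N)^C\mathcal K$, and $|z_V|\lessapprox r$ by (13). The balls thus overlap at most $(\log N)^C$ times.

By Step 2 again, unit vectors of $V^\perp$ have length $\lessapprox t$ in these coordinates. Write $\nabla_\perp$ for the gradient along $V^\perp$ in the original coordinates. Since $\nu>1$, (4) and (13) provide polynomials $p_{\mathcal T}$ with

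$$\sum_{\mathcal T}\sup_{\mathcal T}\big(|\hat s-p_{\mathcal T}|^2+|\nabla_\perp(\hat s-p_{\mathcal T})|^2\big)\lessapprox Nr .$$

Let $\bar f_{\mathcal T}$ be the mean of $f$ on $\mathcal T$. The translation bound for $F$ gives $\sum\|f-\bar f_{\mathcal T}\|_{\mathcal T}^2\le Cr\log^2N$. The tiles are deterministic, so taking expectations gives

$$\sum_{\mathcal T}\sum_{x_i\in\mathcal T}|f(x_i)-\bar f_{\mathcal T}|^2\lessapprox Nr .$$

Because $\hat s$ interpolates $f$ and the tiles are filled, the last two displays imply $\sum\sup_{\mathcal T}|p_{\mathcal T}-\bar f_{\mathcal T}|^2\lessapprox Nr$. The tiles have constant width along $V^\perp$, so Markov's polynomial inequality gives the same bound for $\sum\sup_{\mathcal T}|\nabla_\perp p_{\mathcal T}|^2$. Each tile has volume at most $(\log N)^{2d}/N$. Therefore

$$\|\hat s-f\|_U^2+\|\nabla_\perp\hat s\|_U^2\lessapprox r .\tag{14}$$

This is the claimed prediction bound. By the min–max principle it also gives $\lambda_{d+1}\lessapprox r$.

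*Step 4: the active directions.* Let $e\in V$ be a unit vector, and let $h=r(\log N)^{C''}$ with $C''$ large. By (12) and (14), w.h.p. and uniformly in $e$,

$$h\,\|\partial_e\hat s\|_U\ge\|\Delta_{he}\hat s\|_{U'}\ge\sqrt{ch}-2\|\hat s-f\|_U\ge\tfrac12\sqrt{ch}.$$

Hence $\lambda_d\ge c/(4h)$, that is, $\lambda_d^{-1}\lessapprox r$.

Finally, let $e\in V^\perp$ be a unit vector, with projection $e_{\hat V}$ onto $\hat V$. Then $\lambda_d|e_{\hat V}|^2\le\|\partial_e\hat s\|_U^2\lessapprox r$, so $|e_{\hat V}|\lessapprox r$ uniformly in $e$. This is the bound on $\sin\angle(\hat V,V)$. ∎
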